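# Comparative Testing of Two Strategic Experts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Al-Najjar and Weinstein showed that the likelihood ratio test, with high probability, either picks the informed one of two experts or sees their forecasts nearly agree in all but a bounded number of periods. Their theorem assumes that the informed expert is truthful, although the test may reward him for lying. We construct a randomized finite-horizon test that reaches the same conclusion, always picks one of the two experts, and makes truth-telling strictly dominant for an informed expert. The experts submit complete theories in advance.

We also find the asymptotically optimal bound for incentive compatible tests that always pick one of two experts. For a fixed tolerance $\epsilon$ and error probability $\delta\to0$, the least number of exceptional periods that works for all horizons is $(1+o(1))/(2e\delta I(\epsilon))$. Here $I(\epsilon)$ is the least relative entropy between forecasts at distance at least $\epsilon$. For $\epsilon,\delta<1/2$, no horizon-free bound is possible if such a test sees only the forecasts along the realized path.

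> "To be direct and honest is not safe."
>
> Shakespeare, *Othello*

## 1 Introduction

An expert who claims to know the law of a stochastic process is hard to test in isolation. Sandroni (2003) proved that every finite-horizon test that passes the truth can also be passed by an ignorant expert who randomizes. Al-Najjar and Weinstein (2008) and Feinberg and Stewart (2008) showed that a second expert changes the picture.

The main theorem of Al-Najjar and Weinstein concerns the likelihood ratio test. If one expert reports the true law, then with high probability either he is picked or the two experts' forecasts are close in all but $K$ periods. The bound $K$ comes from a result of Fudenberg and Levine (1992) and is independent of the law and the horizon. Kavaler and Smorodinsky (2019a, 2019b) characterized related tests axiomatically and proved a similar uniform bound for one of them.

These results assume truthfulness, and the likelihood ratio test does not reward it. In Al-Najjar and Weinstein's own one-period example, the probability of heads is 0.8, and a report of 0.9 beats the truth with probability 0.8. An informed expert who lies may improve his chances. But the tester then has no assurance that the winning forecasts are correct.

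The same difficulty is studied in the literature on forecasting competitions, following Lichtendahl and Winkler (2007). Witkowski et al. (2023) give a truthful mechanism that selects the best forecaster with probability approaching one when events are independent. Their mechanism for correlated events has no such guarantee. Frongillo et al. (2021, 2023) obtain approximate truthfulness under independence or limited correlation. Babichenko (2026) identifies the better informed of two strategic decision makers, and finds that scoring tests which do so must distort their decisions.

In this paper we remove the truthfulness assumption from the two-expert theorem, without restricting the process, and compute the asymptotic cost of doing so. Theorem 1 constructs a randomized test under which an informed expert strictly prefers to submit the true law, whatever theory his rival submits. With probability at least $1-\delta$, either he is picked or the forecasts are $\epsilon$-close in all but $K$ periods. For $\delta\le1/2$ one may take $K=3/(\delta\epsilon^2)$.

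Our main result is that this construction is asymptotically optimal, constant included. Let $K^*(\epsilon,\delta)$ be the least horizon-free bound among incentive compatible tests that always pick one of the two experts. Theorems 1 and 2 show that, for every $\epsilon\in(0,1)$,

$$\lim_{\delta\to0}\ \delta K^*(\epsilon,\delta)=\frac1{2e\,I(\epsilon)},\tag{1}$$

where

$$I(\epsilon)=\min_{|p-q|\ge\epsilon}\Big\{p\log\frac pq+(1-p)\log\frac{1-p}{1-q}\Big\}.$$

The function $I$ goes back to Vajda (1970), and $I(\epsilon)\sim2\epsilon^2$ for small $\epsilon$. Without incentive constraints, $K=2\epsilon^{-2}\log(1/\delta)$ suffices. Incentives therefore change the dependence on the error probability from $\log(1/\delta)$ to $1/\delta$.

Unlike the likelihood ratio test, our test uses counterfactual forecasts, that is, forecasts at histories that did not occur. Theorem 3 shows that this is unavoidable when $\epsilon,\delta<1/2$. Section 5 observes that these costs disappear with an infinite horizon, and Section 6 explains why the standard truthful mechanisms do not suffice.

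## 2 Model

There are $n$ periods and a finite set $A$ of at least two outcomes. A *theory* $f$ assigns a forecast in $\Delta(A)$ to every history of fewer than $n$ outcomes. It induces a law $P_f$ on $A^n$. Two experts simultaneously submit theories, and Nature then draws $a\in A^n$ from a law $P$. An expert is *informed* if he knows $P$, and his theory is *truthful* if $P_f=P$.

Two forecasts are *$\epsilon$-close* if their total variation distance is less than $\epsilon$. Given two theories, $D(a)$ is the number of periods along $a$ in which their forecasts are not $\epsilon$-close. Al-Najjar and Weinstein use the largest coordinate difference instead. Our results hold for that distance too: it never exceeds total variation, and the two agree in the binary examples used for our lower bounds.

A *test* is a Borel function $T(a,f,g)\in[0,1]$, the probability of picking the expert who submitted $f$, such that

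$$T(a,f,g)+T(a,g,f)=1 .$$

Thus the test is symmetric and always picks someone. Each expert maximizes his probability of being picked. For a measure $\xi$ on $A^n$, write $\xi\cdot T(f,g)=\sum_a\xi(a)T(a,f,g)$. We use three properties of tests.

- $T$ is *incentive compatible* if $P_f\cdot T(f,g)\ge P_f\cdot T(f',g)$ for all $f,f',g$. It is *strictly* so if the inequality is strict whenever $P_{f'}\ne P_f$.
- $T$ is *$(\epsilon,\delta,K)$-accurate* if, for all $f,g$,
$$\sum_{a:\,D(a)>K}P_f(a)\,\big(1-T(a,f,g)\big)\le\delta .\tag{2}$$
- $T$ *uses no counterfactuals* if it depends only on $a$ and the forecasts made along $a$.

With $\delta=\epsilon$, condition (2) is the conclusion of Al-Najjar and Weinstein's Theorem 1. We define $K^*(\epsilon,\delta)$ as the infimum of the $K\ge0$ such that an incentive compatible $(\epsilon,\delta,K)$-accurate test exists for every $n$.

Strict incentives require a test with infinitely many values. Otherwise two reports inducing different laws would give the same vector $T(\cdot,f,g)$. This is the argument of Witkowski et al. (2023, Theorem 1).

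## 3 An Incentive Compatible Comparative Test

Fix $L\ge2$ and put $\eta=1/(1+e^L)$. A *rule* is a vector $b\in[0,1]^{A^n}$ giving the probability of picking the first expert on each path. The tester restricts herself to the menu

$$\mathcal B=\{\mathbf 0,\mathbf 1\}\cup[\eta,1-\eta]^{A^n}.$$

She either ignores the data or leaves each expert a small chance on every path.

For $x\in\mathbb R^{A^n}$, the maximum of $b\cdot x$ over $\mathcal B$ is attained by at least one of the three rules

$$\mathbf 0,\qquad\mathbf 1,\qquad\tfrac12+(\tfrac12-\eta)\operatorname{sgn}x .$$

Let $b(x)$ be the average of those that attain it. Given theories inducing $P$ and $Q$, define

$$T^\circ(a,f,g)=\frac1{2L}\int_{-L}^{L}b(e^uP-Q)(a)\,du .\tag{3}$$

In words, the tester draws a random weight $e^u$ for the first expert. She then uses the rule that maximizes the weighted sum of the experts' chances, each computed under that expert's own theory. Since $b(-x)=\mathbf 1-b(x)$ and $b(\lambda x)=b(x)$ for $\lambda>0$, formula (3) defines a test.

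To make incentives strict we add a small multiple of a difference of quadratic scores, as in Kilgour and Gerchak (2004). With $e_a$ the unit vector at $a$, let

$$T_L=\Big(1-\frac1{5L^2}\Big)T^\circ+\frac1{5L^2}\Big(\frac12+\frac{\|Q-e_a\|_2^2-\|P-e_a\|_2^2}{4}\Big).$$

**Theorem 1** *For every $\epsilon\in(0,1)$ and $\delta\in(0,1/2]$ there are $L$ and $K\le3/(\delta\epsilon^2)$ such that, for all $A$ and $n$, the test $T_L$ is strictly incentive compatible and $(\epsilon,\delta,K)$-accurate. For fixed $\epsilon$ they can be chosen so that*

$$K\le\frac{1+o(1)}{2e\,\delta\,I(\epsilon)}\qquad\text{as }\delta\to0 .$$

*In particular, let an informed expert play a best reply to any mixed strategy of his rival. Then he is truthful, and with probability at least $1-\delta$ either*

*(a) $T_L$ picks him; or*

*(b) the rival's forecasts are $\epsilon$-close to the true ones in all but at most $K$ periods.*

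In either case the winner's forecasts are close to the truth in all but $K$ periods. Moreover, copying the rival yields exactly $1/2$. A truthful expert therefore beats every false theory with probability greater than $1/2$, which excludes the example in the introduction.

The proof uses a standard estimate based on Hellinger integrals (see Vovk (2009) for this method). For $r\in(0,1)$, let $I_r(\epsilon)$ be the minimum of $-\frac1r\log\sum_ip_i^{1-r}q_i^r$ over pairs of binary distributions at distance at least $\epsilon$.

**Lemma 1** *Let two theories induce $P$ and $Q$. For every $C>0$,*

$$P\{D>K,\ P(a)\le C\,Q(a)\}\le C^re^{-rKI_r(\epsilon)} .$$

*Furthermore, $I_{1/2}(\epsilon)\ge\epsilon^2$, and $I_r(\epsilon)\to I(\epsilon)$ as $r\to0$.*

**Proof:** By Hölder's inequality, $\sum_ip_i^{1-r}q_i^r$ is at most 1 and cannot fall when outcomes are merged. If $p$ and $q$ are not $\epsilon$-close, merging into the events $\{p>q\}$ and $\{p\le q\}$ shows that the sum is at most $e^{-rI_r(\epsilon)}$. Summing over outcomes backward from period $n$ gives

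$$\sum_aP(a)^{1-r}Q(a)^re^{rI_r(\epsilon)D(a)}\le1 .$$

On the event in question $P(a)\le C^rP(a)^{1-r}Q(a)^r$, which proves the bound.

By Cauchy–Schwarz, $(\sum_i\sqrt{p_iq_i})^2\le1-\epsilon^2$ at distance at least $\epsilon$, so $I_{1/2}(\epsilon)\ge\epsilon^2$. Finally, the function being minimized is the Rényi divergence of order $1-r$. It is continuous with values in $[0,\infty]$ and increases to relative entropy as $r\downarrow0$ (van Erven and Harremoës (2014)). Its minimum over a compact set therefore converges to the minimum of the limit. ■

Taking $C=1$ and $r=1/2$ gives the bound $2\epsilon^{-2}\log(1/\delta)$ for the likelihood ratio test.

**Proof of Theorem 1:** *Incentives.* Let the rival report the law $Q$ and the first expert the law $R$. Put $b_u=b(e^uR-Q)$ and

$$G_R(u)=\max_{b\in\mathcal B}\big(b\cdot R-e^{-u}\,b\cdot Q\big)=b_u\cdot R-e^{-u}\,b_u\cdot Q .$$

Since $e^L=(1-\eta)/\eta$, every $b\in[\eta,1-\eta]^{A^n}$ satisfies

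$$b\cdot(e^{-L}R-Q)\le0\le(\mathbf 1-b)\cdot(e^LR-Q).$$

So $\mathbf 0$ is optimal at $u=-L$ and $\mathbf 1$ is optimal at $u=L$. That is, $G_R(-L)=0$ and $G_R(L)=1-e^{-L}$. The function $G_R$ is Lipschitz on $[-L,L]$, and by the envelope theorem $G_R'(u)=e^{-u}b_u\cdot Q$ almost everywhere. Hence

$$\int_{-L}^Le^{-u}\,b_u\cdot Q\,du=1-e^{-L}\qquad\text{for every }R.\tag{4}$$

If the true law is $P$, it follows that

$$\int_{-L}^Lb_u\cdot P\,du=1-e^{-L}+\int_{-L}^L\big(b_u\cdot P-e^{-u}b_u\cdot Q\big)du\le1-e^{-L}+\int_{-L}^LG_P(u)\,du ,$$

with equality when $R=P$. Thus $T^\circ$ is incentive compatible. In the quadratic part of $T_L$, reporting $R$ instead of $P$ costs $\|R-P\|_2^2/(20L^2)$, so $T_L$ is strictly incentive compatible.

*Accuracy.* Now let $R=P$ and fix $c\ge1$. Put $E=\{a:P(a)>ce^LQ(a)\}$ and $m=P(E)$, and suppose $m>0$. On $E$ the vector $e^uP-Q$ is positive for all $u\ge-L$. So $b_u\ge1-\eta$ on $E$ unless the rule $\mathbf 0$ is optimal at $u$.

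If $\mathbf 0$ is optimal, the rule equal to $1-\eta$ on $E$ and to $\eta$ elsewhere has nonpositive value. Dividing that value by $\eta$ gives the middle inequality in

$$e^{u+L}m\le e^u\big(1+(e^L-1)m\big)\le1+(e^L-1)Q(E)\le1+m/c .$$

This confines $u$ to an interval of length $\log(1/m+1/c)$. The paths in $E$ therefore contribute at most $\eta+m\log(1/m+1/c)/(2L)$ to the error of $T^\circ$. Lemma 1 covers the remaining paths. So the left side of (2) for $T_L$ is at most

$$\frac1{5L^2}+e^{-L}+\frac1{2L}\sup_{0<m\le1}m\log\Big(\frac1m+\frac1c\Big)+c^re^{r(L-KI_r(\epsilon))}.\tag{5}$$

First take $L=1/\delta$, $c=1$, $r=1/2$ and $K=3/(\delta\epsilon^2)$. The supremum is $\log2$, the last term is at most $e^{-L}$, and $e^{-1/\delta}\le2e^{-2}\delta$. Thus (5) is at most $(\frac1{10}+4e^{-2}+\frac12\log2)\delta<\delta$.

Next fix $\gamma>0$ and choose $r$ with $I_r(\epsilon)\ge I(\epsilon)/(1+\gamma)$. For small $\delta$ take

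$$L=c=\frac{1+\gamma}{2e\delta},\qquad K=\frac{(1+\gamma)^2L}{I(\epsilon)} .$$

The supremum in (5) is at most $1/e+1/c$, so (5) is at most $\delta/(1+\gamma)+o(\delta)$. This is below $\delta$ for small $\delta$. Since $\gamma$ is arbitrary, the asymptotic bound follows. Mixed strategies are handled by integrating over the rival's theory. ■

Al-Najjar and Weinstein also allow strategies that react to the rival's past forecasts. To cover these, call a strategy *admissible* if it is truthful for some law, in their sense. Apply $T_L$ if both strategies are admissible, pick the admissible one if only one is, and toss a coin otherwise. Two admissible strategies produce, in play, theories inducing their respective laws, so accuracy is unaffected. Truth-telling remains dominant, strictly so against admissible rivals.

## 4 The Cost of Truth-Telling

Theorem 1 tolerates more disagreement than the likelihood ratio test does, and it uses counterfactuals. This section shows that incentives force both features.

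### 4.1 The Optimal Bound

**Theorem 2** *Let $\epsilon\in(0,1)$ and $0<c<1/(2eI(\epsilon))$. For every sufficiently small $\delta$ there is a horizon $n$ at which no incentive compatible test is $(\epsilon,\delta,c/\delta)$-accurate. Consequently (1) holds.*

The theorem assumes neither continuity of the test nor strict incentives. Its proof is in the Appendix, and we describe the idea here.

When the two reports coincide, each expert wins with probability $1/2$. We make the first expert's belief more precise by conditioning it repeatedly on random events. Once the likelihood ratio reaches about $e^{KI(\epsilon)}$, accuracy requires that he win with probability near 1.

The *rival's* incentive constraint limits the gain from each step. On average, conditioning on an event of probability $\theta$ gains no more than it would against a rival who regarded that event as impossible. Against such a rival, accuracy already forces the first expert to win on the event with probability about $1-\delta/\theta$ or more. Each step therefore gains at most about $\delta/\theta$.

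There are about $KI(\epsilon)/\log(1/\theta)$ steps, and together they must gain $1/2$. The choice $\theta=1/e$ gives the constant in (1).

### 4.2 The Need for Counterfactuals

**Theorem 3** *Let $0<\epsilon<1/2$. If an incentive compatible $n$-period test uses no counterfactuals and is $(\epsilon,\delta,K)$-accurate, then $K\ge(1-2\delta)n-1$.*

**Proof:** We use only two outcomes, 0 and 1, and identify a forecast with the probability $p\in(0,1)$ of outcome 1. The rival reports the fair coin, denoted $Q$.

Consider a history $h$, a list $\pi$ of forecasts made along $h$, and a theory $R$ for the remaining periods. Let $v(h,\pi,R)$ be the first expert's winning probability given $h$, when he forecasts $\pi$ and then $R$, and the remaining outcomes follow $R$. This is well defined because the test uses no counterfactuals.

We claim that $v(h,\pi,R)-v(h,\pi,R')$ does not depend on $\pi$. Fix $h',\pi',R_0,R_1$ and write $\phi_i(p)=v(h'i,(\pi',p),R_i)$. Apply incentive compatibility to a deviation at $h'$ alone, under a law that has forecasts $\pi'$ along $h'$. With $y=(1-p)/p$, it gives

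$$\phi_1(p)+y\phi_0(p)=\max_{p'}\{\phi_1(p')+y\phi_0(p')\}.$$

The right side is convex in $y$, with subgradient $\phi_0(p)$. Hence $\phi_0$ determines it, and so determines $\phi_1$, up to an additive constant. Changing $R_1$ leaves $\phi_0$ unchanged and therefore shifts $\phi_1$ by a constant. The same holds with the outcomes exchanged. This proves the claim for the last coordinate of $\pi$.

For an earlier coordinate $\pi_s$, apply this conclusion to the prefix of $h$ of length $s$. Use two continuation theories that follow $\pi$ along the rest of $h$, are fair off $h$, and continue with $R$ and $R'$ after $h$. Their values differ by $v(h,\pi,R)-v(h,\pi,R')$ times a positive factor that does not involve $\pi_s$. The claim follows.

Put $w(h,R)=v(h,\pi,R)-v(h,\pi,Q)$. Let $g(h,p)$ be the value of $w(h,\cdot)$ at the theory that forecasts $p$ once and is fair afterward, so that $g(h,1/2)=0$. If $R$ begins with $p$ and continues with $R_i$ after outcome $i$, then

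$$w(h,R)=g(h,p)+p\,w(h1,R_1)+(1-p)\,w(h0,R_0).$$

Iterating, a truthful expert with forecasts $p_t$ wins with probability $\frac12+E_P\sum_tg(a^{t-1},p_t)$.

Fix a set $S$ of periods. Let $p_t=\frac12\pm\epsilon$ for $t\in S$, with independent fair signs, and let $p_t=\frac12$ otherwise. After averaging over the signs, $a^{t-1}$ is uniform and independent of the sign at $t$. The average winning probability is thus $\frac12+\sum_{t\in S}\bar g_t$, for numbers $\bar g_t$ that do not depend on $S$.

Taking all periods shows that $\sum_t\bar g_t\le\frac12$. So for each $k\le n$, some $S$ of size $k$ and some signs give a winning probability of at most $\frac12+\frac k{2n}$, while $D=k$ on every path. If $K<n$, take $k=\lfloor K\rfloor+1$ to obtain $\delta\ge\frac12-\frac{K+1}{2n}$. If $K\ge n$ there is nothing to prove. ■

## 5 Infinite Horizon

The costs in Section 4 come from having to decide in finite time. Consider the derivative test of Kavaler and Smorodinsky (2019a). It picks an expert if the likelihood ratio in his favor tends to infinity, and otherwise returns $1/2$. It uses no counterfactuals.

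This test is incentive compatible. Whatever an expert reports against $Q$, the set on which he wins outright is $Q$-null. His payoff is therefore at most $(1+m)/2$, where $m$ is the mass of the part of $P$ that is singular with respect to $Q$. By the Lebesgue decomposition theorem, truth-telling attains this payoff.

The test also makes no errors in the relevant sense. Let $D_t$ count the disagreements up to period $t$. The proof of Lemma 1 shows that $(Q(a^t)/P(a^t))^{1/2}e^{\epsilon^2D_t/2}$ is a nonnegative supermartingale under $P$. So, almost surely, the truthful expert is picked whenever $D_t\to\infty$.

## 6 Discussion

### 6.1 Why differences of scores do not suffice

The usual truthful comparison has the form $T=\frac12+S(f,a)-S(g,a)$ for a bounded proper score $S$. The two-forecaster mechanism of Witkowski et al. (2023) for correlated events is an example. No test of this form is accurate when $\epsilon\le1/2$, $K<n$ and $\delta<1/4$.

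To see this, let $g$ be the fair coin, and let $f_a$ forecast the binary sequence $a$ with certainty at every history. Accuracy when $f_a$ is true gives $S(f_a,a)-S(g,a)\ge\frac12-\delta$. Accuracy when $g$ is true gives the same bound for the average over $a$ of $S(g,a)-S(f_{a'},a)$, for any fixed $a'$. Adding the two, the average of $T(a,f_a,f_{a'})$ is at least $\frac32-2\delta>1$, which is impossible.

### 6.2 Random weights in place of payments

For a fixed weight, (3) maximizes weighted welfare over a fixed menu. By the argument of Groves (1973), this would be truthful if the first expert paid $e^{-u}b_u\cdot Q$. Identity (4) says that the average of this payment does not depend on his report, so it need never be collected.

Allocating winning probabilities across paths is formally the same as dividing goods without money, a connection developed by Freeman, Pennock and Wortman Vaughan (2019). In that setting Cole, Gkatzelis and Goel (2013) replace payments by discarding goods. A test that must always pick someone cannot do this.

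Evaluating (3) gives an affine function of a clipped log likelihood ratio, reminiscent of Huber's (1965) robust test. The clipping points and the intercept depend on the two complete theories, and this is where counterfactuals enter.

## 7 Concluding Remarks

Comparative testing of two experts does not require the assumption that the informed expert is honest. The tester can make honesty optimal and keep a bound that is independent of the process and the horizon. To do so she must collect complete theories and tolerate about $1/(2e\delta I(\epsilon))$ disagreements.

The horizon used in Theorem 2 is very long. We have not determined the optimal bound at a given short horizon, or the analogue of (1) for three or more experts.

## A Appendix

Throughout we use two outcomes and laws of full support on $\{0,1\}^n$. Forecasts after any other outcome are fixed once and for all, so each such law determines a theory. A nonzero measure used as an argument of $T$ stands for the theory of its normalization.

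### A.1 A Consequence of the Two Incentive Constraints

Let $T$ be incentive compatible. Fix laws $\mu_1,\mu_2$ and a finite measure $\nu$, possibly zero. For $m\in[0,1]$ and nonzero $X\in\mathbb R_+^2$, put

$$P_m=m\mu_1+(1-m)\mu_2,\qquad Q_X=X_1\mu_1+X_2\mu_2+\nu,\qquad t_i(m,X)=\mu_i\cdot T(P_m,Q_X).$$

Write $X_{\theta,s}=(s\theta,s(1-\theta))$ and define the *gain*

$$g(\theta,s)=t_1(1,X_{\theta,s})-t_1(\theta,X_{\theta,s}).$$

**Lemma 2** *The gain is nonnegative. Let $0<\alpha<\beta\le1$ and $w=\beta-\alpha$, and suppose that $t_1(\alpha,(0,z))\ge1-u$ for all $z>0$. Then for all $s,s_0,\Gamma>0$,*

$$\int_\alpha^\beta g(\theta,s)\,d\theta\le u,\tag{6}$$

$$\frac1\Gamma\int_{s_0}^{s_0e^\Gamma}\!\!\int_\alpha^\beta g(\theta,s)\,d\theta\,\frac{ds}s\le uw\Big(1+\frac{1+\log(1/w)}\Gamma\Big).\tag{7}$$

**Proof:** For $m<m'$ let $d_i(X)=t_i(m',X)-t_i(m,X)$. The first expert's incentive constraints give

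$$md_1+(1-m)d_2\le0\le m'd_1+(1-m')d_2 .\tag{8}$$

It follows that

$$d_1\ge0\ge d_2,\qquad d_1\le(1-m)(d_1-d_2),\qquad-(1-m')d_2\le m'd_1 .\tag{9}$$

In particular, $t_1$ is nondecreasing in $m$ and continuous at $m=1$, and $g\ge0$.

Now let $V(m,X)=\inf_{f}Q_X\cdot T(P_m,f)$, the infimum being over all theories. This function is concave and Lipschitz in $X$. By the second expert's incentive constraint the infimum is attained at $Q_X$, so $(t_1,t_2)$ is a supergradient at $X$. Hence the increment of

$$\Phi(X)=V(m',X)-V(m,X)$$

along any segment in $\mathbb R_+^2$ is the line integral of $(d_1,d_2)$. By (8), $\Phi$ is nonincreasing in the direction $(m,1-m)$ and nondecreasing in the direction $(m',1-m')$.

Fix $\kappa>1$ and let $m_k=1-(1-\alpha)\kappa^{-k}$ for $k\ge0$. Take $(m,m')=(m_k,m_{k+1})$, write $d_i^k$ for the corresponding differences, and put $\beta_k=\min(\beta,m')$. Moving back from $X_{\alpha,s}$ along $(m',1-m')$ to the vertical axis gives

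$$\Phi(X_{\alpha,s})\ge\Phi\big(0,s(1-\alpha/m')\big).$$

Next move back from $X_{\beta_k,s}$ along $(m,1-m)$. If $\beta\le m$ we reach $(0,s(1-\beta/m))$. Otherwise we reach $(x,0)$ with $x=s(\beta_k-m)/(1-m)\le s(1-1/\kappa)$. In both cases

$$\Phi(X_{\beta_k,s})\le\Phi\big(0,s(1-\beta/m)_+\big)+s\int_0^{1-1/\kappa}d_1^k(sv,0)\,dv .$$

Let $Z_k=[(1-\beta/m)_+,\,1-\alpha/m']\subset[0,1]$. Subtracting the last two inequalities and dividing by $s$,

$$\int_\alpha^{\beta_k}(d_1^k-d_2^k)(X_{\theta,s})\,d\theta\le-\int_{Z_k}d_2^k(0,sv)\,dv+\int_0^{1-1/\kappa}d_1^k(sv,0)\,dv .$$

Multiply by $1-m=\kappa(1-m')$ and use (9):

$$\int_\alpha^{\beta_k}d_1^k(X_{\theta,s})\,d\theta\le\kappa m_{k+1}\int_{Z_k}d_1^k(0,sv)\,dv+\int_0^{1-1/\kappa}d_1^k(sv,0)\,dv .$$

For $\alpha\le\theta<1$, monotonicity of $t_1$ and its continuity at $m=1$ give $g(\theta,s)\le\sum_{k:\,m_{k+1}>\theta}d_1^k(X_{\theta,s})$. Also $\sum_kd_1^k\le1$. Summing over $k$ therefore yields

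$$\int_\alpha^\beta g(\theta,s)\,d\theta\le\kappa\sum_km_{k+1}\int_{Z_k}d_1^k(0,sv)\,dv+1-\frac1\kappa .\tag{10}$$

By hypothesis $\sum_kd_1^k(0,z)\le u$. Letting $\kappa\downarrow1$ proves (6).

For (7), let $w_\kappa=\sup_k(\beta m_{k+1}/m_k-\alpha)$. Then $m_{k+1}|Z_k|\le w_\kappa$, and $w_\kappa\to w<1$ as $\kappa\downarrow1$. Integrate (10) against $ds/s$ over $[s_0,s_0e^\Gamma]$, and substitute $z=sv$ for $s$. Only $z\le s_0e^\Gamma$ occurs, and for given $z$ the variable $v$ lies in $Z_k\cap[0,z/s_0]$. For $\kappa$ near 1, the integral of the sum in (10) is thus at most

$$u\int_0^{s_0e^\Gamma}\min\Big(w_\kappa,\frac z{s_0}\Big)\frac{dz}z=uw_\kappa\Big(\Gamma+1+\log\frac1{w_\kappa}\Big).$$

Letting $\kappa\downarrow1$ proves (7). ■

### A.2 Proof of Theorem 2

Choose binary distributions $p,q$ of full support, at distance $\epsilon/(1-\zeta)$ for some $\zeta\in(0,1)$, whose relative entropy $I'=\sum_ip_i\log(p_i/q_i)$ satisfies $ecI'<1/2$. This is possible by perturbing a minimizer in the definition of $I(\epsilon)$. Then choose an integer $J\ge2$ and $\gamma>0$ with

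$$\gamma+(1+\gamma)\,cI'\,\frac{eJ+2}{J-1}<\frac12 .\tag{11}$$

Two further constants, $\Gamma$ and $\sigma$, are chosen in Steps 2 and 3. None of these constants depends on $\delta$, and $o(1)$ refers to $\delta\to0$. Put

$$K=c/\delta,\qquad S=\lceil KI'/(J-1)\rceil,\qquad d=SJ,\qquad\delta'=\delta+\delta^2 .$$

The horizon consists of $M$ blocks of $N$ periods, where $M$ and $N$ are chosen last, in Step 4. For each *label* $\ell\in\{1,\dots,M\}$, let $P^\ell$ draw outcomes independently, from $p$ in block $\ell$ and from $q$ elsewhere. Let $P^0$ use $q$ throughout, and let $\Lambda^\ell$ be the running likelihood ratio of $P^\ell$ to $P^0$.

All reports below are mixtures of these laws. In block $\ell$, a mixture forecasts $q+\pi(p-q)$, where $\pi$ is its posterior probability of $\ell$. Two mixtures thus fail to be $\epsilon$-close there whenever their posteriors differ by at least $1-\zeta$.

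**Step 1: A chain of random beliefs.** Let $\mathcal M$ be a distribution over mixtures. Write $\mathcal M^{(b)}$ for the distribution of $\sum_{i=1}^b\omega_i\chi_i$, where the $\chi_i$ are independent draws from $\mathcal M$ and $\omega$ is independent and uniform on the simplex. Note that $\mathcal M^{(1)}=\mathcal M$.

For $1\le b'<b$, take independent

$$\mu_1\sim\mathcal M^{(b')},\qquad\mu_2\sim\mathcal M^{(b-b')},\qquad\theta\sim\mathrm{Beta}(b'+1,\,b-b'),$$

and put $\xi=\theta\mu_1+(1-\theta)\mu_2$. We claim that

$$\xi\sim\mathcal M^{(b)},\qquad E[\mu_1\mid\xi]=\xi .\tag{12}$$

Suppose first that $\theta$ had the distribution $\mathrm{Beta}(b',b-b')$. By the aggregation property of the Dirichlet distribution, $\xi$ would be a draw from $\mathcal M^{(b)}$ with $\theta\mu_1$ the sum of its first $b'$ terms. Exchangeability would give $E[\theta\mu_1\mid\xi]=(b'/b)\xi$, and so $E[\theta\mid\xi]=b'/b$. The actual joint distribution has density $\theta b/b'$ relative to this one, which proves (12). We also have

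$$E\,\frac1\theta=\frac b{b'},\qquad E\log\frac1\theta=\sum_{i=b'+1}^b\frac1i .$$

Let $b_j=\lceil e^j\rceil$ for $0\le j\le J$. Let $\mathcal M_0$ be the distribution of $P^\ell$ for $\ell$ uniform on $\{1,\dots,M\}$, and let $\mathcal M_{i+1}=\mathcal M_i^{(b_J)}$. A *round* passes from $\mathcal M_{i+1}$ to $\mathcal M_i$ in $J$ steps, through

$$\mathcal M_i^{(b_J)},\ \mathcal M_i^{(b_{J-1})},\ \dots,\ \mathcal M_i^{(b_0)} .$$

Performing $S$ rounds gives a list $\mathcal L_0=\mathcal M_S,\ \mathcal L_1,\dots,\mathcal L_d=\mathcal M_0$.

For the step from $\mathcal L_k$ to $\mathcal L_{k+1}$, let $\theta_k$ be the Beta variable above and let $\mathcal L_k'$ be the distribution of $\mu_2$. Take the $\theta_k$ independent. They have only $J$ different distributions, and within each round

$$\sum E\,\frac1{\theta_k}\le\sum_{j=0}^{J-1}(e+e^{-j})\le eJ+2,\qquad\sum E\log\frac1{\theta_k}=\sum_{i=2}^{b_J}\frac1i>J-1 .\tag{13}$$

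**Step 2: A random scale.** Let $\log U$ be uniform on $[-\Gamma,0]$ and independent of the $\theta_k$. For $\sigma\in(0,1)$ put

$$s_k=\sigma U\theta_0\cdots\theta_{k-1}.$$

We choose $\Gamma$ so that the following holds in the setting of Lemma 2. If

$$t_1(m,(0,z))\ge1-\delta'/m\qquad\text{for all }m\in(0,1],\ z>0,\tag{14}$$

then

$$E\,g(\theta_k,s_k)\le(1+\gamma)\,\delta'\,E\,\frac1{\theta_k}.\tag{15}$$

The density $f$ of $\theta_k$ is continuous on $[0,1]$ and bounded by a constant times $\theta$. The distribution of $\log s_k$ is a mixture of uniform distributions on intervals of length $\Gamma$, and $s_k$ is independent of $\theta_k$. For $\tau\in(0,1)$, divide $(0,1]$ into the intervals $(\tau^{i+1},\tau^i]$. Let $w_i$ be their lengths and $f_i$ the suprema of $f$ on them. By (7) and (14),

$$E\,g(\theta_k,s_k)\le\delta'\sum_i\frac{f_iw_i}{\tau^{i+1}}\Big(1+\frac{1+\log(1/w_i)}\Gamma\Big).$$

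As $\tau\uparrow1$, the sum $\sum_if_iw_i/\tau^{i+1}$ tends to $E(1/\theta_k)$ by dominated convergence. For fixed $\tau$ the coefficient of $1/\Gamma$ is finite. So a large $\Gamma$, depending only on $J$ and $\gamma$, gives (15).

**Step 3: Hiding what is discarded.** At step $k$ the first expert will drop $\mu_2$ from his belief, while the rival keeps it with weight $s_k(1-\theta_k)$. That weight would reveal the scale. We hide it among many similar terms.

Let $h_k(y_1,y_2)$ be the density of $(\log s_k\theta_k,\ \log s_k(1-\theta_k))$. There is a constant $C_0$, depending only on $J$ and $\Gamma$, such that

$$\int\Big(\int h_k(y_1,y_2)^2\,dy_2\Big)^{1/2}dy_1\le C_0\qquad\text{for all }k.\tag{16}$$

Indeed, $h_k$ is a mixture of translates of the density of $(\log U\theta_k,\log U(1-\theta_k))$. On its support that density equals $f(\theta)\theta(1-\theta)/\Gamma$, where $\theta=e^{y_1}/(e^{y_1}+e^{y_2})$. It vanishes outside the negative quadrant and is at most $\Gamma^{-1}e^{2\Gamma}(\max f)\,e^{y_1+y_2}$. Minkowski's inequality now gives (16).

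Choose $\rho<1$, depending only on $J$, with $E\theta_k\le\rho^2$ for all $k$. Put $x_k=\sqrt\sigma\rho^k$, and fix $\sigma$ so small that

$$\sum_{k=0}^\infty\big(2x_k+C_0x_k^{1/4}+x_k^{1/2}\big)\le\gamma .\tag{17}$$

By Markov's inequality, $s_k>x_k$ has probability at most $x_k$. So there is a bounded interval $Y_k$, with right endpoint $\log x_k$, that contains $\log s_k(1-\theta_k)$ with probability at least $1-2x_k$.

For $k<d$, let $\Pi_k$ be a Poisson process of pairs $(y,\mu)$ with finite intensity

$$\lambda_k=x_k^{-1/2}\,\mathrm{Leb}|_{Y_k}\otimes\mathcal L_k' .$$

Take these processes independent of each other and of everything else, and define

$$\nu=P^0+\sum_{k<d}\ \sum_{(y,\mu)\in\Pi_k}e^y\mu .$$

The double sum has expected mass at most $\sum_kx_k^{1/2}$. So the total mass $|\nu|$ exceeds 2 with probability at most $\sum_kx_k^{1/2}$.

**Step 4: Choice of the horizon.** Let $\xi_k\sim\mathcal L_k$ be independent of $(s_k,\nu)$. We shall apply Lemma 2 to the triple $(\mu_1,\mu_2,\nu)$ of each step $k<d$, and to the initial triple $(\xi_0,\nu/|\nu|,0)$. Call a triple *good* if every label of its first component has weight at least $\omega_*$ there and is absent from the other two components.

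Each triple involves finitely many independent uniform draws of labels, with positive weights. The distribution of the number of draws and of their weights does not depend on $M$. We can therefore choose $\omega_*>0$ small and $M$ large so that each triple fails to be good with probability at most $\delta/(d+1)$. We also take $M$ so large that the label of $\xi_d$ appears in $\nu$ with probability at most $\delta$.

Consider a mixture with weights $v_0,\dots,v_M$, where $v_\ell\ge\delta\omega_*$ for some $\ell\ge1$. In block $\ell$ its posterior odds on $\ell$ are

$$v_\ell\Lambda^\ell\Big/\sum_{j\ne\ell}v_j\Lambda^j .$$

Under $P^\ell$ the denominator is constant during that block and has mean at most 1, while $\log\Lambda^\ell$ is a random walk with drift $I'>0$. By Markov's inequality and the strong law, we can choose $N>K$, uniformly over such mixtures, so that the following holds with $P^\ell$-probability at least $1-\delta^2$: the posterior is at least $1-\zeta$ in more than $K$ periods of the block. Against a mixture that omits $\ell$, this event implies $D>K$.

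Suppose now that $T$ is incentive compatible and $(\epsilon,\delta,K)$-accurate at the horizon $n=MN$. For a good triple and $m\ge\delta$, accuracy at the pair $(P_m,Q_{(0,z)})$ gives

$$\delta\ge m\big(1-t_1(m,(0,z))-\delta^2\big).$$

For $m<\delta$, inequality (14) is trivial. Hence every good triple satisfies (14).

**Step 5: The winning probability along the chain.** Define

$$W_k=E\big[\xi_k\cdot T(\xi_k,\ s_k\xi_k+\nu)\big].$$

*The start.* Condition on a good initial triple with $|\nu|\le2$, and put $\theta=s_0/(s_0+|\nu|)$. This variable lies in $[\alpha,\frac12]$, where $\alpha=\sigma e^{-\Gamma}/3$, and its density is at most $2/(\Gamma\alpha)$. For this triple $P_\theta=Q_{X_{\theta,1}}$, so $t_1(\theta,X_{\theta,1})=\frac12$ by symmetry. Therefore

$$\xi_0\cdot T(\xi_0,\ s_0\xi_0+\nu)=\tfrac12+g(\theta,1).$$

By (6), the conditional mean of the gain is at most $2\delta'/(\Gamma\alpha^2)=o(1)$. Hence

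$$W_0\le\tfrac12+\sum_kx_k^{1/2}+o(1).\tag{18}$$

*One step.* Write $\xi_k=\theta_k\mu_1+(1-\theta_k)\mu_2$ as in Step 1, and let $X=X_{\theta_k,s_k}$. Then $P_{\theta_k}=\xi_k$ and $Q_X=s_k\xi_k+\nu$. By (12) and independence, $W_k=E\,t_1(\theta_k,X)$. The pair $(\theta_k,s_k)$ is independent of the triple $(\mu_1,\mu_2,\nu)$, so (15) gives

$$E\,t_1(1,X)\le W_k+(1+\gamma)\delta'\,E\,\frac1{\theta_k}+\frac\delta{d+1}.\tag{19}$$

On the other hand, $X_1=s_{k+1}$ and $\mu_1\sim\mathcal L_{k+1}$. So $W_{k+1}=EF$, where

$$F=\mu_1\cdot T(\mu_1,\ X_1\mu_1+\nu).$$

Condition on $\mu_1$, on $y_1=\log X_1$, and on the processes $\Pi_j$ with $j\ne k$. Then $F$ is a function of $\Pi_k$. Its value after adding the point $(\log X_2,\mu_2)$ to $\Pi_k$ is $t_1(1,X)$.

The added point is independent of $\Pi_k$. Its conditional distribution, restricted to $\log X_2\in Y_k$, has density

$$\varphi(y,\mu)=x_k^{1/2}\,h_k(y_1,y)/\bar h_k(y_1)$$

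with respect to $\lambda_k$, where $\bar h_k$ is the marginal density of $y_1$. Let $Z=\sum_{z\in\Pi_k}\varphi(z)$, which has mean $\int\varphi\,d\lambda_k\le1$ and variance $\int\varphi^2d\lambda_k$. The Mecke equation (Last and Penrose (2017), Theorem 4.1) states here that

$$E[ZF(\Pi_k)]=\int\varphi(z)\,EF(\Pi_k\cup\{z\})\,d\lambda_k(z).$$

Since $F$ and $t_1$ take values in $[0,1]$, we obtain, conditionally,

$$E\,t_1(1,X)\ge E[ZF]\ge EF-E|Z-1|\ge EF-\Big(1-\int\varphi\,d\lambda_k\Big)-\Big(\int\varphi^2d\lambda_k\Big)^{1/2}.$$

Now remove the conditioning. The first error term averages to at most $2x_k$ by the choice of $Y_k$. The second averages to at most $C_0x_k^{1/4}$ by (16). Together with (19), this gives

$$W_{k+1}\le W_k+(1+\gamma)\delta'\,E\,\frac1{\theta_k}+\frac\delta{d+1}+2x_k+C_0x_k^{1/4}.\tag{20}$$

*The end.* We have $\xi_d=P^\ell$ for a single label $\ell$, which is absent from $\nu$ with probability at least $1-\delta$. In that case the rival's posterior on $\ell$ is at most $s_d\Lambda^\ell$, because $\nu$ gives $P^0$ weight 1. The first expert's posterior is 1.

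By the law of large numbers and (13), $K^{-1}\log(1/s_d)$ converges in probability to a number greater than $I'$. Under $P^\ell$, the maximum of $K^{-1}\log\Lambda^\ell$ over the first $\lfloor K\rfloor+1$ periods of block $\ell$ converges in probability to $I'$. Neither distribution depends on $M$ or $N$. So with probability $1-o(1)$ the rival's posterior is at most $\zeta$ in all these periods, and $D>K$. Accuracy gives

$$W_d\ge1-o(1).\tag{21}$$

**Step 6: Conclusion.** Sum (20) over $k<d$, and use (13), (17), (18) and (21):

$$1-o(1)\le\tfrac12+\gamma+(1+\gamma)\,\delta'S\,(eJ+2)+o(1).$$

The $o(1)$ terms do not depend on $T$, and $\delta'S\to cI'/(J-1)$. For all sufficiently small $\delta$ this contradicts (11).

A test that is accurate for some $K$ is accurate for every larger $K$. Hence $K^*(\epsilon,\delta)\ge c/\delta$ for all small $\delta$. Letting $c$ increase to $1/(2eI(\epsilon))$ and applying Theorem 1 proves (1). ■
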